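# THE THEOREM OF GLIVENKO–CANTELLI FOR A GROWING NUMBER OF INDEPENDENT TIME SERIES

Claude

*Autonomous unpublished manuscript*

Let $X_j^i$ ($i=1,\dots,k$; $j=1,\dots,n$) be real random variables, where $X_j^i$ has distribution function $F_i$. We call $(X_1^i,\dots,X_n^i)$ the $i$th *sequence* and $(X_j^1,\dots,X_j^k)$ the $j$th *observation*. Throughout, the coordinates of each observation are independent. For $q\in\mathbb R^k$, let $F(x\mid q)$ be the probability that $\sum_i q_iX_1^i<x$, and let $F_n^*(x\mid q)$ be the proportion of indices $j$ with $\sum_i q_iX_j^i<x$. Put

$$D=\sup_q\sup_x\,|F_n^*(x\mid q)-F(x\mid q)|. \tag{1}$$

Rational $q$ and $x$ give the same supremum, so $D$ is measurable.

Wolfowitz [17] proved that $D\to0$ with probability one when $k$ is fixed and all the variables are independent. By the work of Vapnik and Chervonenkis [16], independent observations allow $k=o(n)$, even if their coordinates are dependent. This range cannot be enlarged. If the $F_i$ are continuous, a hyperplane through $\min(k,n)$ observations shows that

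$$D\ge \min(k,n)/(2n). \tag{2}$$

Wolfowitz also suggested that the terms of each sequence might be dependent. Ergodicity of each sequence separately, which he offered as an example, is not enough: if $X_j^i=(-1)^j\sigma_i$ with independent fair signs $\sigma_1,\sigma_2$, then $D\ge1/4$ for all $n$. We shall show, however, that when the sequences are independent of one another, moment inequalities for each single sequence give his theorem in the whole range $k=o(n)$. Nothing is assumed about the $F_i$.

Let $r\ge2$ and $K\ge1$. Our condition is that

$$\Big\|\sum_{j=1}^n a_j\Big(f(X_j^i)-\int f\,dF_i\Big)\Big\|_r\le K\sqrt{nw} \tag{3}$$

for every $i$, all constants $a_j\in[0,1]$, all $w\in[1/k,1]$, and all nondecreasing $f$ with $|f|\le1$ and $\int f^2dF_i\le w$.

**THEOREM 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let the $k$ sequences be independent of one another and satisfy (3). Put $N=n/K^2$, and let $0<\epsilon\le1/2$. If*

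$$k\le\epsilon^{2C_0}N\qquad\text{and}\qquad\log(2k)\le\epsilon^{2C_0}\,r\log N, \tag{4}$$

*then*

$$P\{D>\epsilon\}\le N^{-\epsilon^{C_0}r}\le\epsilon. \tag{5}$$

In what follows, $k$ and the array may change with $n$. We write $\rho(m)$ and $\alpha(m)$ for bounds, uniform in $i$ and $n$, on the maximal correlation and strong mixing coefficients of a sequence at lag $m$.

**COROLLARY.** *Let the sequences be independent of one another. Then $P\{\lim_n D=0\}=1$ in each of the following cases.*

*(i) $k=o(n)$, and (3) holds for every $r$ with a constant $K_r$ independent of $n$. The latter condition holds if each sequence is negatively associated, or if $\rho(m)=O(m^{-a})$ for some $a>0$.*

*(ii) $k\le n^{1-\eta}$ for some $\eta>0$, and either $\rho(m)\to0$, however slowly, or $\alpha(m)$ decreases faster than every power of $m$.*

The next theorem shows that no fixed $r$ suffices in (i). It also determines what the independence of the sequences contributes.

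**THEOREM 2.** *Let $n\to\infty$, with integers $k=k_n\ge1$ and $r=r_n\ge2$. Consider all $F_1,\dots,F_k$ and all arrays as above in which any $r$ or fewer observations are independent.*

*(i) Over those arrays whose sequences are independent of one another, $\sup ED\to0$ if and only if*

$$\frac kn\to0\qquad\text{and}\qquad\frac{\log k}{r\log n}\to0. \tag{6}$$

*(ii) Over all the arrays, $\sup ED\to0$ if and only if*

$$\frac{\log(n/k)}{\log(2+k/r)}\to\infty. \tag{7}$$

Thus, with independent sequences, any $r\to\infty$ gives the full range $k=o(n)$. Without that hypothesis, even $r=k^{0.99}$ requires more observations than any power of $k$.

For fixed $k$ and a jointly ergodic process, convergence follows from Adams and Nobel [1]. For growing $k$ there are two standard methods. Blocking [18] requires absolute regularity, and in general the blocks must lengthen with $k$. Alternatively, half-spaces admit $(k/\epsilon)^{O(k)}$ brackets [4], but a union bound with $r$th moments then needs $k\log k=O(r\log n)$, where (6) has only $\log k$. The recent uniform laws in [2] and [10] concern independent observations. For fair bits and fixed $r$, the sufficiency in Theorem 2 can be deduced from [5].

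Our proof owes several ideas to earlier work. Ordering coefficients by size and weighing their entropy against a small probability goes back to Bourgain [3]. It is used in [9] to control Euclidean norms for matrices with independent columns. The separation of large and small summands and the passage to products are related to [5] and [8]. The use of Cramer's rule follows [12]. The counterexamples adapt the polynomial construction of [11] and the sparse parity systems of [13].

We now fix notation. The letters $C,c$ denote positive absolute constants unless stated otherwise. Let $\mu$ be the product of the $F_i$ and $\mu_n$ the empirical law of the observations. Write $\mu f$ and $\mu_nf$ for integrals, and put $e(y)=\exp(\pi\sqrt{-1}\,y)$. After translation, $0$ is a median of every $F_i$. Let $h\ge2$ be a power of two, and put

$$d=h^4,\qquad B=h^5,\qquad\gamma=h^{-25},\qquad\beta=\gamma^4.$$

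Define
$$A_i(s)=\int\min(s^2x^2,1)\,dF_i(x),\qquad 0\le s\le\infty,$$
with $\infty\cdot0=0$. A *weight* is a number $w\in\{1/k,2/k,\dots,1\}$. Given $i$ and $w$, let $s\in(0,\infty]$ be the largest number with $A_i(s)\le w$, and call $\{|x|\le1/s\}$ the *centre*. Its complement has mass at most $w$. Using quantiles, cut this complement once and for all into at most $4B+2$ intervals, called *cells*. Each cell is to be a single point or to have mass at most $w/B$.

Let $\mathcal U_i(w)$ consist of the functions $u$ that take a constant value in $[-1,1]$ on each cell and equal $asx$ on the centre, where $|a|\le1$. Then $|u|\le1$ and $\int u^2dF_i\le w$.

A *system* consists of a set $I\subset\{1,\dots,k\}$, weights $w_i$ with $\sum_{i\in I}w_i\le d$, and functions $u_i\in\mathcal U_i(w_i)$. Its *sum* is the function

$$\Sigma=\sum_{i\in I}\big(u_i(x_i)-\mu u_i\big)$$

on $\mathbb R^k$. Let $M(t)$ be the supremum of $\mu_n|\Sigma|$ over systems of total weight at most $t$, and put

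$$\Delta=\sup|\mu_ne(\Sigma)-\mu e(\Sigma)|,$$

the supremum being over all systems.

A *grid system* is one in which all the numbers $a$ and all the cell values are multiples of $\gamma$. Each $\mathcal U_i(w)$ contains at most $Q=(3/\gamma)^{4B+3}$ grid functions, and $\log Q\le Ch^6$. The sum of any system can be written

$$\Sigma=\Sigma^0+\gamma\Sigma^1, \tag{8}$$

where $\Sigma^0$ is the sum of a grid system and $\Sigma^1$ is the sum of a system, both with the original weights.

The first lemma holds for every set of observations.

**LEMMA 1.** *If $M(d)\le100d$, then $D\le C(h^{-1}+h^{20}\Delta)$.*

PROOF. Put $\omega=h^{-1}+h^{20}\Delta$ and $S=\sum q_ix_i$. We shall show that, whenever $\sum A_i(|q_i|)\le d-1$,

$$\mu_n\{S<x\}\le\mu\{S<x+2h+3\}+C\omega\qquad\text{for all }x. \tag{9}$$

Let us first see that this suffices. Suppose that $q$ can be rescaled so that $\sum A_i(|q_i|)=d-1$. Esseen's inequality [7] says that a sum of independent variables $y_i$ lies in a given unit interval with probability at most
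$$C\Big(\sum_iE\min\big((y_i-\tilde y_i)^2,1\big)\Big)^{-1/2},$$
where $\tilde y_i$ is an independent copy of $y_i$. Since the medians vanish, for $y_i=q_ix_i$ this is at most $Ch^{-2}$. Hence (9) gives

$$\mu_n\{S<x\}\le\mu\{S<x\}+C\omega. \tag{10}$$

If no such rescaling exists, (9) applies to every multiple of $q$. It then gives $\mu_n\{S<x'\}\le\mu\{S\le x'\}+C\omega$, and (10) follows as $x'\uparrow x$. Finally, (10) extends to closed half-spaces by a limit, and taking complements gives the reverse inequality.

To prove (9), let $w_i$ be the least weight not less than $A_i(|q_i|)$. Then $\sum w_i\le d$. Put $y_i=q_ix_i$, and let $\xi_i$ equal $y_i$ on the centre and zero elsewhere. Then $\xi_i\in\mathcal U_i(w_i)$.

*Rounding the large values.* On each cell, let $y_i'\ge-\infty$ be the infimum of $y_i$ over that cell. Form a measure $\nu$ by placing the mass of each cell at this infimum, for all $i$. Its total mass is at most $d$. We may therefore choose a set $V\subset[-\infty,\infty)$ of at most $h^{19}+1$ points, including $-\infty$, such that each open interval of its complement has $\nu$-mass at most $h^{-15}$.

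Let $z_i=y_i$ on the centre. On a cell, let $z_i$ be the largest element of $V$ not exceeding $y_i'$. Then $Z=\sum z_i\le S$ everywhere. For any set $g$ of indices, of total weight $w(g)$, and any real $x$,

$$\sum_{i\in g}\mu\{z_i<x\le y_i\}\le w(g)/B+h^{-15}. \tag{11}$$

Indeed, for each $i$, the relation $y_i'<x\le y_i$ can occur in only one cell, which is not a single point. The relation $z_i<x\le y_i'$ puts $y_i'$ in one interval of the complement of $V$, the same for all $i$.

Let $\phi(y)=\min(1,\max(0,y))$. Divide the indices into at most $2dh^{10}+1$ groups, each a singleton or of weight at most $h^{-10}$. We claim that for each group and each $x$,

$$\mu\phi\Big(\sum_{i\in g}y_i-x\Big)-\mu\phi\Big(\sum_{i\in g}z_i-x\Big)\le\frac{w(g)}B+h^{-15}+4h^{-5}w(g). \tag{12}$$

For a singleton this follows by integrating (11) over a unit interval of thresholds. In any other group, replace $y_i$ by $z_i$ one index at a time. At the step for $i$, the sum $H$ of the other variables of the group is independent of $x_i$ under $\mu$. It equals $\sum_{l\in g\setminus\{i\}}\xi_l$ except with probability at most $w(g)$. With $c_g=\sum_{l\in g}\mu\xi_l$, we thus have
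$$\mu\min(|H-c_g|,1)\le w(g)+\sqrt{w(g)}\le2h^{-5}.$$
Since $\mu\{y_i\ne z_i\}\le w_i$, substituting $c_g$ for $H$ changes the increment at this step by at most $4h^{-5}w_i$. After these substitutions, the sum of the increments is bounded by an integral of (11). This proves (12).

The groups are independent under $\mu$, so we may replace them one at a time and add the bounds (12). The total is at most $8/h$. Consequently

$$\mu\{Z\le x\}\le\mu\{S<x+1\}+8/h\qquad\text{for all }x. \tag{13}$$

*Bounding the large values.* Fix $x$. Put $U=\sum(\xi_i-\mu\xi_i)$. Let $J_v$ count the indices for which $x_i$ lies in a cell and $z_i=v$, and let $J=\sum J_v$. For a constant $x_0$,
$$Z-x=U+\sum_{v\in V}vJ_v-x_0.$$
Both $U$ and $J-\mu J$ are sums of systems, and $\mu J\le d$. Thus $|U|+J$ has integral at most $Cd$ under both $\mu$ and $\mu_n$. Under both measures, the complement of $\Omega=\{|U|+J\le h^5\}$ has mass at most $C/h$.

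Introduce real unknowns $x'$ and $v'$ ($v\in V$). For all nonnegative integers $c_v$ with $\sum c_v\le h^5$, and all integers $|a|\le2h^5$, impose
$$\sum c_vv'-x'\le a\quad\text{if }\sum c_vv-x_0\le a,\qquad\quad\sum c_vv'-x'\ge a\quad\text{otherwise.}$$
These inequalities have a solution: use the original values, with $-\infty$ replaced by a sufficiently negative number. Their coefficients are integers bounded by $2h^5$. Cramer's rule, applied to a minimal face of the solution set, gives a solution bounded by $L=p!\,(2h^5)^p$, where $p=|V|+1$. Note that $\log L\le Ch^{20}$.

Put $Z'=U+\sum v'J_v-x'$. On $\Omega$, for $|y|\le h^5-1$, the choice $a=\lfloor y-U\rfloor+1$ shows that

$$Z-x\le y\ \Rightarrow\ Z'\le y+1,\qquad\quad Z'\le y\ \Rightarrow\ Z-x\le y+1. \tag{14}$$

*Inversion.* For $|t|\le1$, the numbers $tv'$ may be reduced modulo $2$ to lie in $[-1,1]$. Hence $e(tZ')$ is a constant of modulus one times $e(\Sigma)$ for some system. Also, $|Z'|$ has integral at most $CdL$ under both measures. Therefore
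$$|\mu_ne(tZ')-\mu e(tZ')|\le\min(\Delta,CdL|t|).$$
Let $W$ be an independent variable with the Fejér law $Ee(tW)=(1-|t|)_+$, so that $P\{|W|>h\}\le C/h$. By the inversion formula, the distribution functions of $Z'+W$ under the two measures differ by at most
$$C\int_0^1\min(\Delta,CdLt)\,\frac{dt}t\le\frac Ch+C\Delta\log(dLh)\le C\omega.$$
It follows that $\mu_n\{Z'\le1\}\le\mu\{Z'\le2h+1\}+C\omega$. Using $Z\le S$ and (14), we obtain
$$\mu_n\{S<x\}\le\mu_n\{Z'\le1\}+C/h\le\mu\{Z\le x+2h+2\}+C\omega.$$
Now (13) gives (9). ∎

**LEMMA 2.** *Let the sequences be independent of one another and satisfy (3). Suppose that*

$$k\le ch^{-120}N\qquad\text{and}\qquad\log(2k)\le ch^{-106}r\log N, \tag{15}$$

*where $N=n/K^2$ and $c$ is a sufficiently small absolute constant. Then, with probability at least $1-N^{-\beta r/8}$,*

$$M(d)\le100d\qquad\text{and}\qquad\Delta\le C\gamma d. \tag{16}$$

PROOF. Let $t$ be one of the numbers $d,d/2,d/4,\dots$ that are at least $1/k$. There are at most $dk$ of these. Put
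$$\sigma_t=(t+\sqrt t)^{1/2},\qquad\psi_t(y)=(\sigma_t^2+y^2)^{1/2}.$$
Then $|\psi_t'|\le1$ and $0\le\psi_t''\le1/\sigma_t$.

Given a grid system of total weight at most $t$, list its indices by decreasing weight, breaking ties by index. We examine them in turn, keeping a function $T$ that is initially zero. Suppose the $l$th index is $i$, with weight $w$ and function $u=u_i(x_i)$. Compute

$$\Theta=\big|\mu_n[e(T)(e(u)-\mu e(u))]\big|+\big|\mu_n[\psi_t'(T)(u-\mu u)]\big|+\big|\mu_nu^2-\mu u^2\big|. \tag{17}$$

If $\Theta\le\gamma\sqrt w\,(kl)^{-1/4}$, *accept* the index and add $u-\mu u$ to $T$. Otherwise *reject* it and leave $T$ unchanged.

*Few indices are rejected.* Condition on the sequences examined before step $l$. The values of $T$ at the observations are then constants, and the law of the $i$th sequence is unchanged.

The functions $u$, $u^2$, $\cos\pi u-1$ and $\sin\pi u$ vanish at $0$. Their variation between $0$ and $x$ is at most $CB\min(s|x|,1)$, where $s$ defines the centre. By the Jordan decomposition, each is $CB$ times a difference of two functions allowed in (3). Splitting the bounded coefficients $e(T)$ and $\psi_t'(T)$ into nonnegative parts, we find that the conditional $L^r$ norm of $\Theta$ is at most $CB\sqrt{w/N}$. By Markov's inequality and (15), the conditional probability of rejection is at most

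$$\big(CB\gamma^{-1}(k/N)^{1/4}(l/N)^{1/4}\big)^r\le(l/N)^{r/4}. \tag{18}$$

This bound increases with $l$. For a fixed system, more than $\beta l$ rejections therefore occur in the first $l$ steps with probability at most $2^l(l/N)^{\beta rl/4}$.

The rule for the first $l$ steps depends only on $t$ and on the first $l$ indices, with their weights and functions. The order of these indices is determined by their weights. The number of possibilities is therefore at most
$$dk\binom kl\binom{dk}lQ^l\le\big(Q(3dk/l)^3\big)^l.$$
Since $\log(N/k)\ge1$, we have
$$\frac{1+\log(k/l)}{\log(N/l)}\le\frac{1+\log k}{\log N}\qquad(1\le l\le k).$$
Together with (15) and $\log Q\le Ch^6$, this gives $4Q(3dk/l)^3\le(N/l)^{\beta r/8}$. Thus the probability that there are more than $\beta l$ rejections in the first $l$ steps, for some $t$, some grid system and some $l$, is at most

$$\sum_{l=1}^k2^{-l}(l/N)^{\beta rl/8}\le N^{-\beta r/8}. \tag{19}$$

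Here we used that $l\log(N/l)$ increases on $[1,k]$.

Assume from now on that this event does not occur. Since the weights decrease along the list, summation by parts shows that *the rejected indices have total weight at most $\beta t$*.

*The accepted indices.* By the Cauchy–Schwarz inequality,

$$\sum_{\rm accepted}\Theta\le\gamma\sqrt t\,\Big(\sum_{l\le k}(kl)^{-1/2}\Big)^{1/2}\le\gamma\sqrt{2t}. \tag{20}$$

At an accepted step, $\mu_n(u-\mu u)^2\le4w+2\Theta$. By Taylor's formula, $\mu_n\psi_t(T)$ increases by at most $\Theta+(2w+\Theta)/\sigma_t$. The final $T$ therefore satisfies

$$\mu_n|T|\le\mu_n\psi_t(T)\le4\sigma_t. \tag{21}$$

Also, at an accepted step, $\mu_ne(T)$ is multiplied by $\mu e(u-\mu u)$, up to an error of at most $\Theta$. Since $\mu$ is a product measure, $\mu e(T)$ is multiplied by exactly this factor. The final $T$ therefore satisfies

$$|\mu_ne(T)-\mu e(T)|\le\gamma\sqrt{2t}. \tag{22}$$

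*The remainder.* Given any system of total weight at most $t$, use (8) and apply the procedure to $\Sigma^0$. We obtain

$$\Sigma=T+R+\gamma\Sigma^1, \tag{23}$$

where $R$ is the sum of a system of total weight at most $\beta t\le t/2$. By (21),
$$M(t)\le4\sigma_t+M(t/2)+\gamma M(t).$$
Now $M(t)$ is finite, it vanishes for $t<1/k$, and $\sigma_{t/2}\le2^{-1/4}\sigma_t$. Induction gives $M(t)\le30\sigma_t$ for $t=d,d/2,d/4,\dots$. Since $\beta=\gamma^4$ is a power of $1/2$,
$$M(d)\le30\sqrt{2d},\qquad M(\beta d)\le30\gamma\sqrt{2d}.$$

Take $t=d$ in (23). The function $|R|+\gamma|\Sigma^1|$ has $\mu_n$-integral at most $C\gamma\sqrt d$. A variance calculation gives the same bound for its $\mu$-integral. With (22), this yields $\Delta\le C\gamma\sqrt d$. ∎

**LEMMA 3.** *Suppose that any $r$ or fewer observations are independent and that (7) holds. For fixed $h$, the probability of (16) tends to one, uniformly over the arrays. The sequences need not be independent of one another.*

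PROOF. By decreasing $r$ we may assume that it is even and at most $2k$; condition (7) is preserved. Put $\kappa=2+k/r$, and divide the $k$ indices into at most $\kappa$ fixed blocks of size at most $r$. In this proof $C'$ denotes constants depending only on $h$.

For a grid system, let $S_g$ be the part of its sum belonging to block $g$. Let $Y_g\in[-1,1)$ be congruent to $S_g$ modulo $2$, and put $Y=\sum Y_g$. Then
$$e(Y)=e(\Sigma),\qquad|Y_g|\le|S_g|,\qquad|S_g-Y_g|\le2S_g^2.$$
Under $\mu$, the variable $Y$ is a sum of independent terms bounded by one. Its variance is at most $d$, and $|\mu Y|\le2d$. Hence $\mu\exp(2\pi|Y|)\le C'$. We can thus fix an even $p$, depending only on $h$, such that $\mu(\pi Y)^p/p!\le\gamma$.

Consider all functions $|S_g-Y_g|$ and all products of at most $p$ of the $Y_g$, as the grid system varies. The restriction of a grid system to a block can be chosen in at most $\binom{dk+r}rQ^r$ ways. There are therefore at most $\kappa^{C'r}$ such functions $f$, and each satisfies $\mu\exp|f|\le C'$.

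The $r$th moment of $\mu_nf-\mu f$ is the same as for independent observations. Bernstein's inequality gives
$$\|\mu_nf-\mu f\|_r\le C'(\sqrt{r/n}+r/n)\le C'\sqrt{k/n}.$$
Consequently, by (7),
$$\kappa^p\,E\max_f|\mu_nf-\mu f|\le\kappa^{C'}\sqrt{k/n}\to0.$$
It follows that the integrals of $Y,\dots,Y^p$ and of $\sum|S_g-Y_g|$ under $\mu_n$ and $\mu$ differ by $o(1)$ in probability, uniformly over grid systems. With probability tending to one, every grid system then satisfies
$$\mu_n|\Sigma|\le(\mu_nY^2)^{1/2}+\sum_g\mu_n|S_g-Y_g|\le5d.$$
Taylor's formula, whose remainder is at most $(\pi Y)^p/p!$, likewise gives $|\mu_ne(\Sigma)-\mu e(\Sigma)|\le3\gamma$. By (8), $M(d)\le5d+\gamma M(d)$ and $\Delta\le3\gamma+\pi\gamma(M(d)+\sqrt d)$. These imply (16). ∎

PROOF OF THEOREM 1. By Lemma 1, the event (16) implies
$$D\le C(h^{-1}+h^{20}\gamma d)\le C/h.$$
Choose the least power of two $h\ge2$ for which the last bound is at most $\epsilon$. Since $\epsilon\le1/2$, absolute constants can be absorbed into powers of $1/\epsilon$. For large enough $C_0$, therefore, (4) implies (15), and $\beta/8\ge\epsilon^{C_0}$. Lemma 2 gives the first inequality in (5). By (4), that bound is at most $(2k)^{-\epsilon^{-C_0}}\le\epsilon$. ∎

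PROOF OF THE COROLLARY. Fix $\epsilon$ and choose an even $r\ge2\epsilon^{-2C_0}$. Suppose that (3) holds either with bounded $K$ and $k=o(n)$, or with $K=n^{o(1)}$ and $k\le n^{1-\eta}$. Then (4) holds for large $n$, and $P\{D>\epsilon\}\le N^{-2}$ is summable. By the Borel–Cantelli lemma, it remains only to verify (3).

Let $Y_j$ be the summands in (3). They are centred, with $|Y_j|\le2$ and $EY_j^2\le w$. We may assume $nw\ge1$.

For independent variables, Bernstein's inequality gives (3) with $K=Cr$. The same holds under negative association, because the expectation of a convex function of $\sum Y_j$ is then at most its value for independent summands [15].

For maximal correlations, Shao [14, Theorem 1.1] gives
$$E\Big|\sum Y_j\Big|^r\le C'\exp\Big(C'\sum_{0\le l\le\log_2n}\rho(2^l)^{2/r}\Big)\Big(n^{r/2}\max_j\|Y_j\|_2^r+n\max_j\|Y_j\|_r^r\Big),$$
where $C'$ depends on $r$ and $\rho$. Thus $K$ is bounded if $\rho$ decreases like a power, and $K=n^{o(1)}$ whenever $\rho(m)\to0$.

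If $\alpha$ decreases faster than every power, then [6, §1.4, Theorem 2] gives, for every $\delta>0$,
$$E\Big|\sum Y_j\Big|^r\le C'\max\Big\{\sum\|Y_j\|_{r+\delta}^r,\ \Big(\sum\|Y_j\|_{2+\delta}^2\Big)^{r/2}\Big\},$$
where $C'$ depends on $r$, $\delta$ and $\alpha$. Since $w\ge1/k$, the right side is $O((nwk^\delta)^{r/2})$. Again $K=n^{o(1)}$. ∎

PROOF OF THEOREM 2. *Sufficiency.* Part (ii) follows from Lemmas 1 and 3, since $h$ is arbitrary and $D\le1$.

For (i), let $r'$ be the largest even integer not exceeding $\min(r,(n/k)^{1/4})$. Moments of order $r'$ are the same as under independence, so (3) holds at order $r'$ with $K=Cr'$. Then $N\ge c\sqrt{nk}$, and (6) gives
$$k/N\to0,\qquad\log(2k)/(r'\log N)\to0.$$
Theorem 1 applies for every fixed $\epsilon$.

*Necessity in (i).* By (2), we need $k/n\to0$. Suppose that $r\log n\le A\log k$ along a subsequence, with $A$ fixed. Take a field of characteristic two whose order lies between $n$ and $2n$. Choose distinct elements $\theta_1,\dots,\theta_n$ and a nonzero additive map $\lambda$ from the field to the integers modulo $2$. Let $p_1,\dots,p_k$ be independent uniformly chosen polynomials of degree less than $r$, and put
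$$X_j^i=\lambda(p_i(\theta_j))\in\{0,1\}.$$
The sequences are independent, and each consists of $r$-wise independent fair bits.

There are at most $(2n)^r\le k^{2A}$ polynomials. Fix an integer $m>2A$. For large $k$, two distinct sets of $m$ indices have the same sum of polynomials. Their symmetric difference $I$ satisfies $1\le|I|\le2m$, and $\sum_{i\in I}X_j^i$ is even for every $j$. Under $\mu$ this sum is binomial, and some odd value has probability at least $c/\sqrt m$. Hence $D\ge c/(2\sqrt m)$.

*Necessity in (ii).* Suppose that (7) fails. In view of (2), we may pass to a subsequence along which $k/r\to\infty$ and $n\le k(k/r)^A$, with $A>0$ fixed. Fix an integer $m\ge8(A+2)$ so large that $\exp(-m/8)\le1/(64(m+1))$.

Let all entries of the first $k-2$ sequences be independent bits with mean $p=m/(k-2)$. Call an observation *long* if these coordinates contain at least $m/2$ ones. Consider $s\le r$ given observations, and put $\tau=(k/s)^{1/4}$. Apply Markov's inequality to $\tau$ raised to their total number of ones. The probability that all are long, and that their first $k-2$ coordinates sum to the zero vector modulo $2$, is at most
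$$\tau^{-sm/2}\cosh(\tau ps)^{k-2}\le\big(3(k/s)^{-m/8}\big)^s$$
for large $k/r$. The number of sets of $s$ observations is at most $(3(k/s)^{A+1})^s$. So, except with probability at most $\sum_{s\ge1}(9r/k)^s=o(1)$, these coordinate vectors are linearly independent modulo $2$ for any $r$ or fewer long observations.

Choose $(q_1,\dots,q_{k-2})$ uniformly in $\{0,1\}^{k-2}$, independently of the array. If the linear independence just described holds, put
$$b_j=\sum_{i\le k-2}q_iX_j^i\pmod2$$
for each long observation. In all other cases let $b_j$ be a fresh fair bit. Given the first $k-2$ sequences, any $r$ of the $b_j$ are independent fair bits. Finally, let the $X_j^{k-1}$ be fresh fair bits, and put $X_j^k=X_j^{k-1}+b_j\pmod2$. Each observation now has independent coordinates, and any $r$ observations are independent.

Set $q_{k-1}=q_k=1$. With probability at least $3/4-o(1)$, the form $\sum q_ix_i$ is odd on at most a proportion $4\exp(-m/8)\le1/(16(m+1))$ of the observations. Under $\mu$ it is nonnegative, has mean at most $m+1$, and is odd with probability $1/2$. By Markov's inequality, some odd value below $4(m+1)$ has probability at least $1/(8(m+1))$. Thus $D\ge1/(32(m+1))$ with probability at least $3/4-o(1)$. ∎

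The proof of Theorem 1 may be summarized as follows.

A) Whatever the $F_i$, the distribution of a linear form is controlled by products of bounded functions of single coordinates, with bounded total variance (Lemma 1).

B) Each sequence is tested only against sequences that are independent of it. A one-dimensional inequality therefore suffices at each step, and the probabilities of failure multiply.

C) A coefficient vector chosen after seeing the data can make some tests fail. It can do so only for a small proportion of every initial segment of the list, and hence for a small proportion of the weight.

D) The rejected terms form a smaller system of the same kind, so the argument can be repeated on them.

We close with three remarks.

a) Part (i) of the Corollary includes independent stationary Markov chains with a common positive lower bound on their absolute $L^2$ spectral gaps. Through negative association it also includes Latin hypercube samples, and arrays obtained by permuting each sequence of a fixed array independently at random.

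b) Wolfowitz intended his theorem for minimum distance estimation. Suppose that one observes an unknown affine image of $k$ sequences satisfying the Corollary. Among all affine images of $k$-fold product laws, choose one whose half-space distance from the empirical law is within $1/n$ of the infimum. Its distance from the true law is at most $2D+1/n$. It is therefore strongly consistent in that distance, without moment assumptions or a model for the serial dependence.

c) Theorem 1 gives, for $N>1$,
$$ED\le C\Big(\frac kN+\frac{\log(2k)}{r\log N}\Big)^c.$$
The exponent furnished by the proof is small. Conditions (6) and (7) are exact, but we have not determined the exact rate of convergence.
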